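# Extrapolating from small teams for cooperative planning with event-driven interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multi-agent planners are often trained on a few agents and then used for many. We determine how far simulations of small teams can be extrapolated when agents interact only through events, each triggered by at most $k$ agents, with at most $r$ coupled events per episode. A planner observes $m$ scalar returns of teams of at most $n$ agents and must choose policies for $N$ homogeneous agents from a finite set. Assume that $k\le n$, that $(n/N)^k\le 1/100$, and that $m$ is at least the square of the number of distinct small teams. We prove that regret $\varepsilon\le 1/100$ is attainable if and only if $\min\{n,\ln m\}(n/N)^k\gtrsim r+\ln(1/\varepsilon)$, up to constants depending only on $k$. For fixed $k$, $r$ and $\varepsilon$, training teams of order $N^{k/(k+1)}$ are thus necessary and sufficient with unlimited simulation, while a polynomial budget reduces the team size by a factor of order at most $(\ln N)^{1/k}$. The main tool is a new inequality: the probability that a Poisson sample contains no edge of a hypergraph of rank $k$ has modulus at most one at all complex intensities in the sector of half-angle $\pi/(2k)$. This angle is optimal.**

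## I. Introduction

Simulating or fielding a large team of robots is expensive, so it is natural to learn from a small team first. Ma, Ouimet, and Cortés [1] build a policy on environments with few agents and use it to guide tree search on environments with more. Their tasks are area coverage, the collection of resources that need several agents, and the formation of communication chains. Each reward in these tasks is earned by a small coalition. Even so, the value of a team is far from additive, because coalitions overlap and make each other redundant. We ask how much small teams reveal about large ones, and at what cost in simulation.

*Literature review:* Curricula over the number of agents are studied empirically in [1]–[3]. Mean-field theory [4] relates teams of different sizes when the model depends continuously on the empirical distribution of the agents. This does not describe a fixed set of tasks, where doubling the team changes what gets done. Event-driven interactions are a standard form of structure in decentralized Markov decision processes [5], and our model is in that spirit. Submodularity alone does not suffice for transfer: exact values of sets of size $n$ guarantee at most a fraction $n/N$ of the optimum over sets of size $N$ [6].

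The closest results concern $k=1$. Linial and Nisan [7] showed that the measure of a union of $N$ sets is approximately determined by the unions of order $\sqrt N$ of them, and not by fewer. The optimal error and the extension to symmetric functions follow from [8]–[10]. Statistical counterparts are the logarithmic range of extrapolation for unseen species [11] and lossy population recovery [12], [13]. We take from [12], [13] the use of bounded analytic functions. Our lower bounds use Laplace transforms of Blaschke-type products, in the manner of Newman [14].

These results do not cover cooperation. Applying [7] to the $\binom Nk$ coalitions calls for order $N^{k/2}$ of them at once, which for $k\ge2$ saves nothing in the order of the team size. The exponent $k/(k+1)$ appears in upper bounds on the approximate degree of $k$-DNF formulas [15], but those approximants depend on the formula. Here the formula is unknown, and one set of weights must serve for all formulas.

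Our sector inequality is related in spirit to the switching lemma [16] and the satisfiability coding lemma [17]. Work on hypergraph independence polynomials at complex activities [18], [19] establishes zero-free regions under degree bounds. We need an upper bound, with no restriction on degrees.

*Statement of contributions:* We consider environments of order $(k,r)$, defined in Section III. They allow non-monotone rewards and policies that react to past events, but not continuous mutual observation. Let

$$\Lambda=\min\{n,\ln m\}\,(n/N)^k. \tag{1}$$

Under the conditions on $n$ and $m$ in the abstract, we show that the minimax regret lies between

$$\tfrac1{50}\min\{1,e^{(r-1)/2-228\Lambda}\}\qquad\text{and}\qquad 4^{r+1}e^{-c_k\Lambda},$$

where $c_k>0$ depends only on $k$ (Theorems 5.4 and 6.1). The upper bound comes from an explicit estimator that replaces a rollout of the full team by a weighted rollout of a small one. It rests on the sector inequality, Theorem 5.2. The threshold at constant $\Lambda$ persists for sums of monotone tasks, given at least three policies (Theorem 6.3). All bounds concern simulation, not computation time.

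*Notation:* We write $[N]=\{1,\dots,N\}$ and denote the imaginary unit by $\mathrm i$. Complex powers use the principal branch. For a list $\pi=[\pi_1,\dots,\pi_N]$ and $S\subseteq[N]$, $\pi_S$ is the sublist indexed by $S$.

## II. Preliminaries

This section introduces averages with complex weights and the set functions that model interaction through events.

*Hypergraphs and complex averages:* A hypergraph $H$ on a finite set $\mathcal I$ is a family of subsets, called edges. Its rank is the largest size of an edge. A set is *$H$-free* if it contains no edge of $H$. The empty edge is allowed, in which case no set is $H$-free. Let $H/e=\{g\setminus e:g\in H\}$, so that $S\cup e$ is $H$-free exactly when $S$ is $H/e$-free. For $p\in\mathbb C$, define

$$E_p[f]=\sum_{S\subseteq\mathcal I}p^{|S|}(1-p)^{|\mathcal I|-|S|}f(S),\qquad P(H)=E_p[\mathbf 1\{S\text{ is }H\text{-free}\}].$$

As for real $p$, we have $E_p[\mathbf 1\{e\subseteq S\}f(S)]=p^{|e|}E_p[f(S\cup e)]$. In particular,

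$$P(H)-P(H\cup\{e\})=p^{|e|}P(H/e). \tag{2}$$

*Event rules:* A $(k,0)$-rule is a constant in $[0,1]$. For $r\ge1$, a $(k,r)$-rule $\varphi$ is specified by a finite list of sets $e_1,\dots,e_\ell$ of size at most $k$, by $(k,r-1)$-rules $\varphi_1,\dots,\varphi_\ell$, and by a constant $\varphi_0\in[0,1]$. Its value at $S$ is $\varphi_l(S)$ for the first $l$ with $e_l\subseteq S$, and $\varphi_0$ if there is none. If $\varphi$ is a $(k,r)$-rule, so is $S\mapsto\varphi(S\cup e)$.

A set function has *order $(k,r)$* if it is an average of $(k,r)$-rules. It is *task-based of order $k$* if it is an average of functions $\mathbf 1\{S\text{ is not }H\text{-free}\}$ with $H$ of rank at most $k$. Task-based functions have order $(k,1)$.

## III. Problem statement

Consider homogeneous agents, each of which runs a policy from a set $\Pi$ of size $K\ge2$. A team is a list $\pi$ of policies. Its value $V(\pi)\in[0,1]$ is its expected normalized return, and does not depend on the ordering of the list. Let $k,r\ge1$. The environment has *order $(k,r)$* if $S\mapsto V(\pi_S)$ has order $(k,r)$ for every $\pi\in\Pi^N$. Task-based environments are defined in the same way.

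A simulator call takes a team of at most $n$ agents, where $1\le n\le N$. It returns a fresh random number in $[0,1]$ whose mean is the value of that team. There are $L=\binom{n+K}{K}$ distinct such teams. A planner with budget $m$ knows $k$ and $r$, makes at most $m$ adaptive calls, and outputs $\hat\pi\in\Pi^N$. The case $m=\infty$ means that the values of all small teams are known exactly. The *regret* is

$$\max_{\pi\in\Pi^N}V(\pi)-\mathbb E\,V(\hat\pi).$$

Our goal is the smallest regret that can be guaranteed over all environments of order $(k,r)$.

Remark 3.1: (*Event-driven dynamics*): Suppose that the environment keeps a public log of events. Each agent moves according to its own state, the noise, and the log. An event is triggered by a condition on the noise, the log, and the states of at most $k$ participants, with ties resolved by a fixed priority. At most $r$ events occur, and the return is any function of the noise and the log.

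Such an environment has order $(k,r)$. Indeed, fix the noise and the log so far, continue all $N$ agents as if nothing further happened, and list the potential events in time order. The next event for the subteam $S$ is the first one whose participants all belong to $S$. □

Remark 3.2: (*Examples and scope*): Averaging preserves the order, so a weighted sum of any number of separate tasks has $r=1$. Suppose that neither an agent's motion nor that of the operator and target depends on the other agents. Then the three types of task in [1] are task-based:

- Coverage has $k=1$.
- For resources, $k$ is the largest number of collectors required. A reward collected at time $t_0$ and discounted by $\gamma$ is written as $(1-\gamma)\sum_{t\ge t_0}\gamma^t$.
- For communication, $k$ is the largest number of relays in a minimal chain. In a bounded arena this is bounded independently of $N$, since nonconsecutive relays are out of range of each other.

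Policies that continuously observe teammates, such as the image-based policy of [1], are in general not covered. When the dynamics and the initial state are deterministic, open-loop plans attain the optimum, so this restriction loses no value. □

## IV. Extrapolation from small teams

In this section we construct an estimator of $V(\pi)$ from random subteams. It has one parameter $d\in[n]$, which trades bias against variance. Set

$$\eta=\frac12\Big(\frac{n}{400kN}\Big)^k,\qquad \zeta_j=\frac{j\eta}{d}\quad(j\in[d]),\qquad B(\zeta)=\prod_{j=1}^d\frac{\zeta-\zeta_j}{\zeta+\zeta_j}.$$

Let $w(\zeta)=2\zeta/(1+\zeta)$ and $z(\zeta)=8k\,w(\zeta)^{1/k}$. The sampling rates are $p_j=1-e^{-z(\zeta_j)}$, and they satisfy $p_j\le n/(50N)$. For $|y|\le\pi$, put $w_y=(1+\mathrm iy/(8k))^k$ and $\xi_y=w_y/(2-w_y)$. The weights are

$$c_j=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{w(\zeta_j)}{w_y}\Big)^r\omega_j(\xi_y)\,dy,\qquad \omega_j(\xi)=\frac{2\,\mathrm{Re}\,\xi\;B(\xi)}{(\xi-\zeta_j)(\bar\xi+\zeta_j)B'(\zeta_j)}.$$

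They are real, by the symmetry $y\mapsto-y$. The extrapolated value of $\pi\in\Pi^N$ is

$$\hat V(\pi)=\sum_{j=1}^dc_j\,E_{p_j}\big[\mathbf 1\{|S|\le n\}\,V(\pi_S)\big]. \tag{3}$$

Algorithm 1: `Rollout` and `Plan`

```
Rollout(π, d):
    draw j with probability |c_j| / ‖c‖₁
    S ← keep each agent independently with probability p_j
    if |S| > n: return 0
    return sign(c_j) · ‖c‖₁ · Simulate(π_S)

Plan(m):
    d ← min{n, ⌊(ln m)/18⌋}
    if d = 0: return any team
    for each of the L teams of at most n agents:
        store the mean of ⌊m/L⌋ simulator calls
    return a maximizer of (3), with the stored means in place of V
```

Remark 4.1: (*Use within tree search*): `Rollout` has mean $\hat V(\pi)$ and makes at most one call. Its weights depend neither on the environment nor on $\Pi$. It can therefore evaluate the leaves of a search that assigns policies one agent at a time, even when $\Pi$ is too large for the table in `Plan`. □

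## V. Accuracy of the extrapolation

The analysis has two parts. We first show that the value of a random subteam, as a function of the sampling intensity, is controlled on a complex sector. We then interpolate on that sector.

### A. The sector inequality

We dominate the complex quantity $P(H)$ by a true probability. Fix $\theta\in(0,\pi/(2k))$ and let $p=\rho e^{\mathrm i\theta}$ with $\rho>0$ small. Define $\alpha_0=0$, define $\alpha_1\in(0,\pi/2)$ by

$$\rho\cos\alpha_1=1-|1-p|,$$

and put $\alpha_j=\alpha_1+(j-1)\theta$ and $x_j=\rho\cos\alpha_j/\cos\alpha_{j-1}$ for $j\in[k]$. We have $\alpha_1\ge\theta$, and $\alpha_1\to\theta$ as $\rho\to0$. Also,

$$x_{j+1}=\rho(\cos\theta-\sin\theta\tan\alpha_j)\qquad(1\le j<k). \tag{4}$$

Since $\cos^2\theta>\cos2\theta$, for all sufficiently small $\rho$ we have

$$\rho\le\tfrac12,\qquad\alpha_k<\tfrac\pi2,\qquad x_1\ge x_2\ge\dots\ge x_k>0. \tag{5}$$

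Order $\mathcal I$ linearly and give its elements independent uniform marks $U_v\in[0,1]$. Call a set $\{v_1<\dots<v_j\}$, $0\le j\le k$, *active* if $U_{v_t}\le x_t$ for every $t$. This has probability $\rho^j\cos\alpha_j$. By (5), subsets of active sets are active. Let $\Phi(H)$ be the probability that no edge of $H$ is active.

If no edge of $H/e$ is active, then no edge of $H$ is. The former event is independent of the marks in $e$. Hence, for $|e|\le k$,

$$\Phi(H)-\Phi(H\cup\{e\})\ge\rho^{|e|}\cos\alpha_{|e|}\;\Phi(H/e). \tag{6}$$

**Lemma 5.1 (Domination):** Under (5), $|P(H)|\le\Phi(H)$ for every hypergraph $H$ of rank at most $k$.

*Proof:* We use induction on $|\mathcal I|$. For $\mathcal I=\emptyset$ the two sides agree. Otherwise let $v$ be the last element, and let $H_0$ consist of the edges that avoid $v$.

If $\{v\}\in H$, then $P(H)=(1-p)P(H_0)$ and $\Phi(H)=(1-x_1)\Phi(H_0)$. The claim follows because $1-x_1=|1-p|$.

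Now suppose that $\{v\}\notin H$. For $1\le j<k$, obtain $H_j$ from $H_{j-1}$ by adding the sets $e\setminus\{v\}$ with $v\in e\in H$ and $|e|=j+1$. These are hypergraphs on $\mathcal I\setminus\{v\}$. Put

$$\Delta_j=P(H_{j-1})-P(H_j),\qquad Y_j=\Phi(H_{j-1})-\Phi(H_j).$$

Splitting on whether $v\in S$ gives the first of the identities

$$P(H)=P(H_0)-p\sum_{j}\Delta_j,\qquad\Phi(H)=\Phi(H_0)-\sum_jx_{j+1}Y_j. \tag{7}$$

For the second, $Y_j$ is the probability that no edge of $H_0$ is active and the smallest active added set has size $j$. On that event, some edge through $v$ is active exactly when $U_v\le x_{j+1}$.

Add the sets of size $j$ one at a time. Applying (2), the induction hypothesis, and (6) to each addition and summing gives

$$|\Delta_j|\le Y_j/\cos\alpha_j. \tag{8}$$

Define the real numbers $\kappa_j=\rho(\cos\theta+\sin\theta\cot\alpha_j)$. They decrease in $j$ and lie in $[0,2\rho]\subseteq[0,1]$. Moreover $|\kappa_j-p|=\rho\sin\theta/\sin\alpha_j$, so (4) yields

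$$\kappa_j-\frac{|\kappa_j-p|}{\cos\alpha_j}=x_{j+1}. \tag{9}$$

Write

$$P(H)=\Big(P(H_0)-\sum_j\kappa_j\Delta_j\Big)+\sum_j(\kappa_j-p)\Delta_j.$$

The term in parentheses is a convex combination of $P(H_0),\dots,P(H_{k-1})$. By induction its modulus is at most $\Phi(H_0)-\sum_j\kappa_jY_j$. Using (8), (9), and (7), we conclude that

$$|P(H)|\le\Phi(H_0)-\sum_jx_{j+1}Y_j=\Phi(H).\qquad∎$$

**Theorem 5.2 (Sector inequality):** Let $|\arg z|<\pi/(2k)$ and $p=1-e^{-z}$. Then $|P(H)|\le1$ for every hypergraph $H$ of rank at most $k$. Furthermore, every $f$ of order $(k,r)$ satisfies

$$|E_p[f]|\le\cos(k\arg z)^{-r}.$$

*Proof:* The case of real $z$ is immediate, so by conjugation we may take $\theta=\arg z>0$. We first work at a small parameter $p=\rho e^{\mathrm i\theta}$ satisfying (5). We claim that every $(k,r)$-rule $\varphi$ and every $H$ of rank at most $k$ satisfy

$$\big|E_p[\mathbf 1\{S\text{ is }H\text{-free}\}\,\varphi(S)]\big|\le\Phi(H)/\cos^r\alpha_k. \tag{10}$$

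For $r=0$ this follows from Lemma 5.1. For $r\ge1$, let $H^l=H\cup\{e_1,\dots,e_l\}$. Splitting on the first $e_l$ contained in $S$, the average in (10) equals

$$\varphi_0P(H^\ell)+\sum_{l=1}^{\ell}p^{|e_l|}E_p\big[\mathbf 1\{S\text{ is }H^{l-1}/e_l\text{-free}\}\,\varphi_l(S\cup e_l)\big].$$

The first term has modulus at most $\Phi(H^\ell)$. By induction on $r$ and (6), the $l$th summand has modulus at most $(\Phi(H^{l-1})-\Phi(H^l))/\cos^r\alpha_k$. The sum telescopes, which proves (10).

Next, replace each element of $\mathcal I$ by $M$ copies, and regard it as present when some copy is. Replace each edge, and each entry of each list, by all the ways of choosing one copy of each of its elements. This preserves the rank and the class of $(k,r)$-rules. An average over the copies at parameter $z/M$ equals the original average at parameter $1-(1-z/M)^M$. Apply Lemma 5.1 and (10) to the copies and let $M\to\infty$. The parameter tends to $1-e^{-z}$ and $\alpha_k$ tends to $k\theta$. Averaging over rules completes the proof. ∎

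The angle cannot be enlarged. If $H$ consists of $M$ disjoint edges of size $k$, then $P(H)=(1-p^k)^M$. This is unbounded in $M$ for small $z$ on any ray where $\mathrm{Re}\,z^k<0$.

### B. Bias and regret

**Theorem 5.3 (Bias of the extrapolation):** In an environment of order $(k,r)$, for all $d\in[n]$ and $\pi\in\Pi^N$,

$$|\hat V(\pi)-V(\pi)|\le4^r\exp\Big(-\frac d8\Big(\frac n{400kN}\Big)^k\Big)+e^{-n},\qquad\|c\|_1\le6^d.$$

*Proof:* Let $F(z)=E_{1-e^{-z}}[V(\pi_S)]$. This is a polynomial in $e^{-z}$ with constant term $V(\pi)$. Therefore

$$V(\pi)=\frac1{2\pi}\int_{-\pi}^{\pi}F(8k+\mathrm iy)\,dy. \tag{11}$$

For $\mathrm{Re}\,\zeta>0$ we have $\mathrm{Re}(1/w(\zeta))>1/2$, and so $\cos(k\arg z(\zeta))\ge|w(\zeta)|/2$. By Theorem 5.2, the analytic function

$$G(\zeta)=(w(\zeta)/2)^rF(z(\zeta))$$

has modulus at most one on the right half-plane. It is continuous up to the imaginary axis.

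Since $|w_y-1|\le e^{\pi/8}-1<1/2$, the point $\xi=\xi_y$ lies in the disc with diameter $[1/3,3]$. That disc is invariant under inversion, so $|\xi|\ge1/3$ and $\mathrm{Re}(1/\xi)\ge1/3$. Also $z(\xi)=8k+\mathrm iy$. Integrate

$$\zeta\mapsto G(\zeta)\,\frac{B(\xi)}{B(\zeta)}\,\frac{2\,\mathrm{Re}\,\xi}{(\zeta-\xi)(\zeta+\bar\xi)}$$

around the right half-plane. Its residues are $G(\xi)$ and $-\omega_j(\xi)G(\zeta_j)$, and it is $O(|\zeta|^{-2})$ at infinity. On the imaginary axis $|B(\zeta)|=1$, and the modulus of the last factor integrates to $2\pi$. Hence

$$\Big|G(\xi)-\sum_j\omega_j(\xi)G(\zeta_j)\Big|\le|B(\xi)|. \tag{12}$$

Because $\zeta_j\le\eta\le1/800$,

$$\Big|\frac{\xi-\zeta_j}{\xi+\zeta_j}\Big|^2=1-\frac{4\zeta_j\,\mathrm{Re}\,\xi}{|\xi+\zeta_j|^2}\le1-\zeta_j.$$

Thus $|B(\xi)|\le e^{-d\eta/4}$. Multiply (12) by $|2/w_y|^r\le4^r$ and average over $y$. By (11),

$$\Big|V(\pi)-\sum_jc_jF(z(\zeta_j))\Big|\le4^re^{-d\eta/4}.$$

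To bound the weights, note that $|w(\zeta_j)/w_y|\le1$ and $|\omega_j(\xi)|\le12/|B'(\zeta_j)|$. In addition,

$$\frac1{|B'(\zeta_j)|}=2\zeta_j\prod_{l\ne j}\frac{j+l}{|j-l|}=\zeta_j\binom{d+j}{j}\binom dj\le\eta\,2^{d+j}\binom dj.$$

Summing gives $\|c\|_1\le12\eta\,6^d\le6^d$.

Finally, at rate $p_j$ the probability that $|S|>n$ is at most $\binom N{n+1}p_j^{n+1}\le(e/50)^{n+1}$. The truncation in (3) therefore contributes at most $(6e/50)^n\le e^{-n}$. ∎

**Theorem 5.4 (Regret of `Plan`):** Let $L^2\le m\le\infty$. In every environment of order $(k,r)$, `Plan` has regret at most

$$4^{r+1}\exp\Big(-\frac{\Lambda}{288\,(400k)^k}\Big).$$

*Proof:* Denote the exponential by $\beta$. If $d=0$, then $\Lambda<18$ and the bound exceeds one. Otherwise $d\ge\min\{n,\ln m\}/36$, so Theorem 5.3 gives $|\hat V-V|\le(4^r+1)\beta$ for all teams.

For finite $m$, each table entry averages at least $\sqrt m/2$ calls. By Hoeffding's maximal inequality, the expected largest error in the table is at most

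$$m^{-1/4}\sqrt{\ln(2\sqrt m)}\le\sqrt2\,m^{-1/5},$$

where we used $\ln m\ge18$. Formula (3) amplifies this error by at most $6^d\le m^{1/10}$, and $m^{-1/10}\le\beta$. For $m=\infty$ the table has no error. The regret is at most twice the expected uniform error, hence at most $2(4^r+1+\sqrt2)\beta\le4^{r+1}\beta$. ∎

## VI. Limits of training on small teams

This section shows that no planner does essentially better. The hard environments have a single step and Bernoulli returns. Throughout, $k\le n\le N$ and $3\le m\le\infty$. Set

$$W=\binom Nk,\qquad w_0=\binom nk,\qquad\delta=\frac{w_0}W,\qquad d=\min\{n,\lceil\ln m\rceil\},$$

so that $\delta\le(n/N)^k$ and $d\delta\le2\Lambda$. With $a_j=\binom jk$ and $b=8w_0$, define

$$T(w)=\prod_{j=1}^d\frac{w-a_j}{w+b}.$$

The variable $w$ now counts the coalitions of size $k$ in a team. Each factor has modulus at most $1$ on $\mathrm{Re}\,w\ge0$ and at most $1/8$ on $[0,w_0]$. If $d=n$, then $T(\binom tk)=0$ for all $t\in[n]$. Otherwise $d\ge\ln m$.

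### A. Environments of order $(k,r)$

**Theorem 6.1 (Lower bound on regret):** Let $K\ge2$, $k\le n$, $(n/N)^k\le1/100$, and $3\le m\le\infty$. For every planner there is an environment of order $(k,r)$ in which its regret is at least

$$\tfrac1{50}\min\{1,e^{(r-1)/2-228\Lambda}\}.$$

*Proof:* We construct a function that is negligible on small teams and grows no faster than Theorem 5.2 allows. We then realize it by event rules.

*Step 1: the function.* The map $u=(w-W)/(w+W)$ sends the right half-plane to the unit disc. Let $\tau=(W-b)/(W+b)\in(0,1)$. The $j$th factor of $T(w)/T(W)$ equals $1+X_j$, where

$$X_j=\frac{\mu_ju}{1+\tau u},\qquad\mu_j=\frac{2a_j}{W-a_j}+\frac{2b}{W+b}\le19\delta\le0.19.$$

Its modulus is at most $(W+b)/(W-a_j)\le1+\mu_j$. We claim that

$$\ln|1+X_j|\le\mu_j\,\mathrm{Re}\,u+6\mu_j|u|^2. \tag{13}$$

For $|u|\ge1/2$ the right side is at least $\mu_j$, which suffices. For $|u|\le1/2$, use $\ln|1+X_j|\le\mathrm{Re}\,X_j+|X_j|^2/2$ together with $|X_j-\mu_ju|\le2\mu_j|u|^2$ and $|X_j|\le2\mu_j|u|$.

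Put $\Gamma=\sum_j\mu_j\le38\Lambda$, $s=(r-1)/2$, and $h_*=\min\{1,e^{s-6\Gamma}\}$. Define

$$h(w)=h_*\,(1-u^2)^{s+1}e^{-\Gamma u}\,T(w)/T(W).$$

Then $h(W)=h_*$ and $h(0)=0$. We have $h_*e^{6\Gamma|u|^2}\le e^{s|u|^2}\le(1-|u|^2)^{-s}$, so (13) gives

$$|h(w)|\le\frac{|1-u^2|^{s+1}}{(1-|u|^2)^s}=\frac{4W|w|}{|w+W|^2}\Big(\frac{|w|}{\mathrm{Re}\,w}\Big)^s. \tag{14}$$

On $[0,w_0]$ we have $|h|\le\prod_j\big(e^{\mu_j}(1+\mu_j)/8\big)\le e^{-d}$. Whether $d=n$ or $d\ge\ln m$, it follows that

$$\big|h\big(\tbinom tk\big)\big|\le1/m\qquad(0\le t\le n). \tag{15}$$

*Step 2: an integral representation.* The function $h(w)w^{-r}$ is analytic on the right half-plane and is $O(|w|^{-2})$ at infinity. Laplace inversion gives, for $w>0$,

$$h(w)=\int_0^\infty\chi(x)\,\frac{w^rx^{r-1}e^{-wx}}{(r-1)!}\,dx,\qquad\chi(x)=\frac{(r-1)!}{2\pi\mathrm i\,x^{r-1}}\int_{\mathrm{Re}\,w=\sigma}\frac{h(w)e^{xw}}{w^r}\,dw. \tag{16}$$

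Here $\chi$ is real and $\sigma>0$ is arbitrary. Choose $\sigma=r/x$. By (14) and $r!\le e\sqrt r\,(r/e)^r$,

$$|\chi(x)|\le\frac{e\sqrt r}{2\pi}\,Q,\qquad Q=\int_{\mathbb R}\Big(1+\frac{y^2}{\sigma^2}\Big)^{-s/2}\frac{4W}{(\sigma+W)^2+y^2}\,dy.$$

Always $Q\le4\pi$, which we use for $r\le4$. For $r\ge5$, Bernoulli's inequality and $4W\sigma\le(\sigma+W)^2$ give

$$Q\le\int_{\mathbb R}\frac{dv}{1+sv^2/2}=\frac{2\pi}{\sqrt{r-1}}.$$

In both cases $|\chi|\le4e<11$.

*Step 3: the environments.* Distinguish one policy, called *go*. For a team in which $t$ agents use it, let

$$V_\pm=\frac12\pm\frac1{22}\,h\big(\tbinom tk\big).$$

To check the order, attach an independent Poisson process of unit rate on $(0,\infty)$ to each set of $k$ agents that use *go*. For a subteam $S$, let $X$ be the $r$th smallest point among the processes of the sets contained in $S$. Put $\varphi_\pm(S)=1/2\pm\chi(X)/22$, or $1/2$ if $S$ contains no such set.

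Each $\varphi_\pm$ is a $(k,r)$-rule. Its first list is obtained by sorting the first $r$ points of all the processes. Each later list keeps the points beyond the one just selected. The variable $X$ has the gamma density in (16) with $w=\binom tk$, where $t$ counts the agents of $S$ that use *go*. So $V_\pm$ is the average of $\varphi_\pm$ and has order $(k,r)$.

*Step 4: regret.* We have $\max V_+\ge1/2+h_*/22$, $\max V_-\ge1/2$, and $V_++V_-=1$. The losses of any fixed team in the two environments therefore sum to at least $h_*/22$. By (15), a call can be coupled across the environments so that the answers differ with probability at most $1/(11m)$. The two outputs then agree with probability at least $10/11$. One of the two regrets is at least $\frac12\cdot\frac{10}{11}\cdot\frac{h_*}{22}\ge h_*/50$. ∎

**Corollary 6.2 (Team size versus budget):** Let $K\ge2$, $k\le n$, $(n/N)^k\le1/100$, $L^2\le m\le\infty$, and $0<\varepsilon\le1/100$. Regret $\varepsilon$ can be guaranteed over all environments of order $(k,r)$ if

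$$\Lambda\ge288(400k)^k\big((r+1)\ln4+\ln(1/\varepsilon)\big),$$

and only if

$$\Lambda\ge\tfrac1{228}\big((r-1)/2+\ln(1/(50\varepsilon))\big).$$

*Proof:* Combine Theorems 5.4 and 6.1. ∎

For fixed $k$, both thresholds are of order $r+\ln(1/\varepsilon)$. With exact values, the required training size is thus of order

$$(r+\ln(1/\varepsilon))^{1/(k+1)}\,N^{k/(k+1)},$$

as long as this is small compared with $N$. Above that size, and within the range of the corollary, the required budget satisfies $\ln m\asymp(r+\ln(1/\varepsilon))(N/n)^k$.

### B. Task-based environments

The rules in Theorem 6.1 need not be monotone. The next result shows that, for $r=1$, the threshold does not depend on this feature.

**Theorem 6.3 (Lower bound for monotone tasks):** There is an absolute constant $C$ with the following property. Let $k\le n\le N$ and $3\le m\le\infty$. For every planner there is a task-based environment of order $k$ in which

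$$\max_\pi V(\pi)\ge\frac15,\qquad\mathbb E\,V(\hat\pi)\le\frac1{2K}+C\sqrt\Lambda.$$

*Proof:* We may assume that $\Lambda$ is below a small absolute constant, since otherwise the claim is trivial. All implied constants below are absolute. Let $A=\sum_j(a_j+b)$, so that $b\le A\le18\Lambda W$. Define

$$T_1(w)=\frac{w\,T(w)}{w+A},\qquad J(w)=\frac wA\,(1-T_1(w))-2.$$

We first show that $J$ is the Laplace transform of a real function of $L^1$ norm $O(1)$. This norm is invariant under rescaling $w$, so for this step we take $A=1$.

On $|w|\ge3$, we have $|T_1|\le e^{2/(|w|-1)}\le e$, and $T_1(w)=1-2/w+\cdots$ at infinity. So $J$ is analytic there, vanishes at infinity, and is $O(1)$ on $|w|=3$. Cauchy's estimates give $J=O(|w|^{-1})$ and $J'=O(|w|^{-2})$ for $|w|\ge6$. On the imaginary axis, $|T_1|\le1$ and $|T'|\le|w|^{-2}$, whence $|wT_1'|\le2$. Thus $J$ and $J'$ are $O(1)$ on the part of the axis where $|w|\le6$.

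The function $J$ is real and rational, has its poles in the left half-plane, and vanishes at infinity. It is therefore the Laplace transform of a real function $\psi$. Plancherel's theorem gives $\int(1+x^2)\psi^2\,dx=O(1)$. The Cauchy–Schwarz inequality then gives $\int|\psi|\,dx=O(1)$.

Since $W/(w+W)$ is the transform of a probability measure, the function

$$R(w)=\frac w{w+W}\,(1-T_1(w))=\frac AW\cdot\frac W{w+W}\cdot(J(w)+2)$$

is the transform of a signed measure $\nu=\nu_+-\nu_-$ on $[0,\infty)$ of total variation $O(\Lambda)$. Its total mass is $R(0)=0$. Put

$$g_0(w)=\int(1-e^{-xw})\,d\nu_-(x),\qquad g_1(w)=\int(1-e^{-xw})\big(We^{-Wx}dx+d\nu_+(x)\big).$$

Then $g_1(w)-g_0(w)=T_1(w)\,w/(w+W)$.

Let $q=\min\{K,\lceil\Lambda^{-1/2}\rceil\}$. Policy $l\in[q]$ sends an agent to site $l$, and the remaining policies are idle. If $t_l$ agents go to site $l$, write $w_l=\binom{t_l}k$. Define

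$$V_0=\frac12\sum_{l=1}^qg_0(w_l),\qquad V_l=V_0+\frac12\big(g_1(w_l)-g_0(w_l)\big).$$

The quantity $1-e^{-xw_l}$ is the probability that the agents at site $l$ contain an edge, when each of their $k$-subsets is an edge independently with probability $1-e^{-x}$. Each $V_l$ is a nonnegative combination of such terms, of total weight $(1+O(q\Lambda))/2\le1$. Assigning the remaining weight to the hypergraph with no edges shows that $V_l$ is task-based of order $k$. Sending every agent to site $l$ gives

$$V_l\ge T_1(W)/4\ge(1-2A/W)/4\ge1/5.$$

On small teams, $|V_l-V_0|\le\delta/m\le\Lambda/m$. Hence the planner's output under $V_l$ can be coupled to agree with its output under $V_0$ with probability at least $1-\Lambda$. For any fixed team, $\sum_lw_l\le W$ and $g_1(w)-g_0(w)\le w/W$, so

$$\frac1q\sum_{l=1}^qV_l\le O(q\Lambda)+\frac1{2q}\le\frac1{2K}+O(\sqrt\Lambda).$$

Averaging over $l$ shows that one of the environments $V_l$ has the stated property. ∎

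## VII. Conclusions

For environments of order $(k,r)$ observed through scalar returns, and in the range of Corollary 6.2, one comparison decides whether small teams suffice for planning: that of $\min\{n,\ln m\}(n/N)^k$ with $r+\ln(1/\varepsilon)$. For fixed $k$, $r$ and $\varepsilon$, teams that are polynomially smaller than the deployed team already determine a near-optimal plan. A polynomial simulation budget, however, bridges a ratio of team sizes of order at most $(\ln N)^{1/k}$. In the worst case, a planner with such a budget must eventually simulate teams close to the deployed size.

The dependence of our constants on $k$ is not tight. Two further questions remain open: whether a similar law holds for policies that continuously observe nearby teammates, and how much is gained from simulators that report more than the team return.
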